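# No Polynomial-Size Vertex Sparsifiers of Subpolynomial Quality for Hypergraph Cuts and Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut-based and diffusion-based learning methods fix labels on $k$ terminal nodes and optimize over all other nodes. In an undirected graph the other nodes can be eliminated in advance, exactly for the quadratic energy and with a logarithmic loss for cuts. We prove that nothing comparable holds for hypergraphs with large hyperedges, even under the all-or-nothing penalty. There is an absolute constant $c>0$ such that, for $2\le q\le k^c$, approximating all minimum cuts between subsets of terminals within a factor $q$ requires $k^{c\log k/\log q}$ bits in the worst case. A vertex sparsifier needs that many nodes. Polynomial size therefore forces a polynomial loss. The same bounds hold for directed acyclic graphs and for node-weighted undirected graphs. The bound on bits also holds for the quadratic and $p$-norm hypergraph diffusion energies, $1\le p\le2$, with labels fixed at the terminals.

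## 1 Introduction

Two standard ways to extend a few labels to a whole graph are (i) to compute a minimum cut between the label classes [2] and (ii) to minimize a quadratic energy [3]. In both, the unlabeled nodes can be removed before the label values are known. For the quadratic energy, Kron reduction gives an equivalent graph on the $k$ labeled nodes [4]. For cuts, Moitra showed that a graph on those nodes preserves every value within a factor $O(\log k/\log\log k)$ [5].

Liu, Veldt, Song, Li and Gleich [1] develop diffusions for hypergraphs by replacing each hyperedge with a directed gadget from [6]. Their objective minimizes over both the unlabeled nodes and the auxiliary nodes of the gadgets. *We ask whether such nodes can be eliminated if we accept a large approximation factor and any replacement of size polynomial in $k$.* The same question arises for directed graphs and for vertex cuts. To our knowledge, earlier work left open that all these networks have polynomial-size replacements with polylogarithmic loss.

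We show that they do not. A *sparsifier* of quality $q$ is another network that preserves all minimum cuts between terminal subsets within a factor $q$. A *sketch* is any data structure that does so (§2).

**Theorem 1.1.** *There is an absolute constant $c>0$ such that the following holds whenever $2\le q\le k^c$. For all-or-nothing hypergraphs with $k$ terminals and unrestricted hyperedge size:*

1. *Every sketch of quality $q$ uses at least $k^{c\log k/\log q}$ bits.*
2. *Some hypergraph has no sparsifier of quality $q$ with fewer than $k^{c\log k/\log q}$ nodes. The sparsifier may have arbitrary real weights. It may be a directed graph, a node-weighted graph, or a hypergraph with submodular cardinality-based splitting functions.*

*Both statements also hold when the inputs are directed acyclic graphs or node-weighted undirected graphs.*

So for each constant $C\geq1$, size $k^C$ forces quality $k^{\Omega(1/C)}$. Polylogarithmic quality requires size $k^{\Omega(\log k/\log\log k)}$.

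The difficulty is to store many bits in a network so that few terminals can read each of them. A private subnetwork for each bit does not work. With superpolynomially many queries, each terminal belongs to many of them and can send flow through all their subnetworks. We instead overlay all the bits on one bipartite graph (§3.1). Each bit is the presence or absence of a large matching, and when that matching is absent, all the others together barely compensate (§3.2).

**Summary of additional contributions.** A superpolynomial separation already holds for unweighted inputs of polynomial size (Corollary 3.3). We extend the sketching bound to the diffusion energies of [1] with fixed labels (§6). We also obtain splitting functions that have an exact gadget but no small approximate gadget (§4).

**A motivating example with one row of nodes.** Place right nodes at $0,\dots,R-1$ and left nodes at $-1,\dots,R-1$. A bit $a$ switches on those left nodes $z$ for which $z+a$ is a right node. Only the two end nodes depend on $a$.

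Now take $d$ dimensions and $a\in\{0,1\}^d$. A typical active node lies at an end in only $d/R$ coordinates, so it can be switched on by a terminal that reads only $d/R$ bits of $a$. For large $R$ there are far fewer such terminals than vectors $a$. Shifting by $a$ matches the active nodes perfectly. Shifting by a distant vector $b$ moves them $\Omega(\sqrt d/R)$ standard deviations along a direction that depends only on $a$. When $d\gg R^2$, all those wrong shifts crowd into one small tail of the right side.

## 2 Notation and Preliminaries

A *network* has a set $K$ of $k$ terminals and is of one of three types.

- In a weighted **hypergraph**, $\mathrm{cut}(S)$ is the weight of the hyperedges that meet both $S$ and its complement.
- In a weighted **directed graph**, $\mathrm{cut}(S)$ is the weight of the arcs leaving $S$.
- In a **node-weighted undirected graph**, the terminals are pairwise nonadjacent and cannot be deleted.

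For $A\subseteq K$, the first two types have terminal cut function
$$\lambda(A)=\min\{\mathrm{cut}(S):S\cap K=A\}.$$
For the third type, $\lambda(A)$ is the least weight of a node set whose deletion separates $A$ from $K\setminus A$.

A hypergraph used as a sparsifier may charge a hyperedge $e$ the amount $f_e(S\cap e)$. Here $f_e$ is any nonnegative, symmetric, submodular function that depends only on cardinality and vanishes on $\emptyset$.

**Sparsifiers and sketches.** A *sparsifier of quality $q$* is a network with the same terminals whose terminal cut function satisfies $\lambda\le\lambda'\le q\lambda$. It may have new nodes and need not resemble the input.

A *sketch of quality $q$ with $s$ bits* consists of an encoder from networks to $\{0,1\}^s$ and a decoder, both possibly randomized. For each network and each fixed $A$, the decoder must return a value in $[\lambda(A),q\lambda(A)]$ with probability at least $2/3$.

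**Definition 2.1.** A *$q$-gap family of length $m$* consists of sets $A_1,\dots,A_m\subseteq K$, a number $\theta>0$, and a network for each $J\subseteq[m]$, such that
$$\lambda_J(A_i)\ge\frac\theta2\quad(i\in J),\qquad\qquad \lambda_J(A_i)\le\frac{\theta}{16q}\quad(i\notin J).$$

**Two standard facts.** Let $X$ be a sum of $n$ independent variables, each confined to an interval of length $\ell$. Hoeffding's inequality bounds each of $\Pr[X\ge\mathbb EX+s]$ and $\Pr[X\le\mathbb EX-s]$ by $\exp(-2s^2/(n\ell^2))$.

In particular, a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of $\{0,1\}^d$. A greedy choice therefore gives a code $\mathcal C\subseteq\{0,1\}^d$ with $|\mathcal C|\ge e^{d/8}$ and all pairwise distances at least $d/4$. We fix such a code for each $d$.

## 3 Method

We build gap families in three steps. We first reduce the task to one about bipartite matchings. We then solve it explicitly, and finally reduce the number of terminals by sampling.

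### 3.1 Matching-to-hypergraph reductions

A *matching gadget* is a bipartite graph with left side $Z$, right side $Y$, positive node weights $\omega$, and an *owner* map $o:Z\to T$. A set $A\subseteq T$ *activates* $Z_A=o^{-1}(A)$.

A fractional matching for $A$ puts values $\mu_{zy}\ge0$ on the edges between $Z_A$ and $Y$, with total at most $\omega(v)$ at each node $v$. Let $\nu(A)$ be the largest possible sum of these values. By max-flow min-cut, $\nu(A)$ is also the least weight of a node set that covers all edges between $Z_A$ and $Y$.

Add a terminal $t$ and put $K=T\cup\{t\}$. The gadget defines a network of each type.

- The **hypergraph** has node set $K\cup Z$. Each $z\in Z$ gives a hyperedge $\{o(z),z\}$ of weight $\omega(z)$. Each nonisolated $y\in Y$ gives a hyperedge $e_y$ of weight $\omega(y)$, consisting of $t$ and the neighbors of $y$.
- The **directed acyclic graph** has arcs $o(z)\to z$ of weight $\omega(z)$ and arcs $y\to t$ of weight $\omega(y)$. Each edge $zy$ gives an arc $z\to y$ of weight $\omega(z)$.
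- The **node-weighted graph** is the underlying undirected graph of that directed graph, with node weights $\omega$.

**Lemma 3.1.** *In all three networks, $\lambda(A)=\nu(A)$ for every $A\subseteq T$.*

*Proof.* Let $C$ be a minimum cover and put $S=A\cup(Z_A\setminus C)$. Every neighbor in $Y$ of a node in $Z_A\setminus C$ belongs to $C$.

In the hypergraph, $S$ therefore cuts only the hyperedges belonging to nodes of $C$. In the directed graph, the set $S\cup(C\cap Y)$ has cut weight at most $\omega(C)$. In the node-weighted graph, deleting $C$ separates $S$ from everything else. Hence $\lambda(A)\le\nu(A)$.

Conversely, take a maximum fractional matching and send $\mu_{zy}$ units along $o(z),z,y,t$. In the hypergraph this route uses $\{o(z),z\}$ and $e_y$. No weight is exceeded, and every cut between $A$ and $t$ meets every route. Hence $\lambda(A)\ge\nu(A)$. ∎

### 3.2 Shifted boxes

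Fix integers $R\ge2$ and $d\ge1$, and let $I=\{0,\dots,R-1\}$. For $S\subseteq[d]$ and $\sigma\in\{0,1\}^S$, the *face* $F(S,\sigma)$ consists of the points $z\in\mathbb Z^d$ with
$$z_i=-1\ \text{ if }\sigma_i=1,\qquad z_i=R-1\ \text{ if }\sigma_i=0,\qquad z_i\in\{0,\dots,R-2\}\ \text{ if }i\notin S.$$
Distinct faces are disjoint. Checking one coordinate at a time shows that, for every $a\in\{0,1\}^d$,
$$I^d-a=\bigcup_{S\subseteq[d]}F(S,a|_S).\tag{1}$$
For a uniformly random point of $I^d-a$, the set $S$ of its face contains each coordinate independently with probability $1/R$. Given $S$, the point is uniform in that face.

Define the linear function $\phi_a(x)=\sum_i(1-2a_i)x_i$. For distinct $a,b\in\mathcal C$ and every $x$,
$$\phi_a(x+b)-\phi_a(x+a)=|\{i:a_i\ne b_i\}|\ge d/4.\tag{2}$$
Write $\bar\phi_a$ for the mean of $\phi_a$ over $I^d$.

**Theorem 3.2.** *There are a set $T$ with $|T|\le(eR)^{2d/R}$, subsets $A_a\subseteq T$ for $a\in\mathcal C$, and a unit-weight matching gadget for each $J\subseteq\mathcal C$, such that*
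$$\nu_J(A_a)\ge\tfrac12R^d\quad(a\in J),\qquad\qquad\nu_J(A_a)\le2R^de^{-d/(32R^2)}\quad(a\notin J).$$
*Each side of the gadget has at most $(R+1)^d$ nodes.*

*Proof.* Put $w=2d/R\le d$. Let $T$ consist of the pairs $(S,\sigma)$ with $|S|\le w$. Then
$$|T|\le2^w\sum_{j\le w}\binom dj\le2^w(ed/w)^w=(eR)^w.$$
The terminal $(S,\sigma)$ owns the points of $F(S,\sigma)$, and $Z$ is the union of these faces. Let $Y$ be a separate copy of $I^d$. Join $z\in Z$ to $y\in Y$ exactly when $y-z\in J$. Finally, put
$$A_a=\{(S,a|_S):|S|\le w\}.$$

By (1), the nodes activated by $A_a$ lie in $I^d-a$. By Markov's inequality applied to $|S|$, they make up at least half of that set.

If $a\in J$, the edges from $z$ to $z+a$ match every active node. This gives the first bound.

Suppose $a\notin J$. Consider an edge from an active node $z$ to $y=z+b$, where necessarily $b\neq a$. By (2),
$$\phi_a(y)\ge\bar\phi_a+d/8\qquad\text{or}\qquad\phi_a(z+a)\le\bar\phi_a-d/8.$$
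So the right nodes satisfying the first inequality, together with the active left nodes satisfying the second, form a cover. The map $z\mapsto z+a$ sends the active nodes injectively into $I^d$. By Hoeffding's inequality, each part of the cover has size at most
$$R^d\exp\!\left(-\frac{2(d/8)^2}{dR^2}\right)=R^de^{-d/(32R^2)}.\qquad∎$$

**Corollary 3.3.** *For every $C>0$ there is an $\varepsilon>0$ with the following property. For all sufficiently large $k$, each network type has a $k^\varepsilon$-gap family of length at least $k^C$ on $k$ terminals. Its networks are unweighted and have at most $k^{1/\varepsilon}$ nodes and (hyper)edges.*

*Proof.* Fix $R$ with $R/(16\ln(eR))>C$. Let $d$ be the largest integer with $(eR)^{2d/R}\le k-1$, so that
$$d=(1-o(1))\frac{R\ln k}{2\ln(eR)}.$$
Apply Theorem 3.2 and Lemma 3.1, and pad with isolated terminals. This gives a gap family with $\theta=R^d$ and $q=\frac1{32}e^{d/(32R^2)}=k^{\Omega_R(1)}$. Its length is at least $e^{d/8}\ge k^C$. Both sides of each gadget have at most $(eR)^d\le k^{R/2}$ nodes. Any sufficiently small $\varepsilon$ now works. ∎

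### 3.3 Using fewer terminals

The factor $\ln(eR)$ in the terminal count arises because we use every small set $S$. We remove it by sampling these sets. So that the sampled faces still cover the right side evenly, we add a random offset to each point.

**Theorem 3.4.** *For all integers $R\ge2$ and $d\ge1$, there are a set $T$ with $|T|+1\le2^{26}e^{5d/R}$, a subcode $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|\ge|\mathcal C|/2$, subsets $A_a\subseteq T$, and a matching gadget for each $J\subseteq\mathcal C'$, such that*
$$\nu_J(A_a)\ge\tfrac12\quad(a\in J),\qquad\qquad\nu_J(A_a)\le17e^{-d/(64R^2)}\quad(a\in\mathcal C'\setminus J).$$

**Construction.** Put $M=\lceil2^{24}e^{4d/R}\rceil$. Sample $S_1,\dots,S_M\subseteq[d]$ independently, including each coordinate independently with probability $1/R$.

- The terminals in $T$ are the pairs $(j,\sigma)$ with $j\in[M]$ and $\sigma\in\{0,1\}^{S_j}$.
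- Terminal $(j,\sigma)$ owns the left nodes $(j,z,\xi)$ with $z\in F(S_j,\sigma)$ and $\xi\in I^d$. These have equal weights, summing to $1/M$.
- The right side is $Y=I^d+I^d$. The weight of $y$ is $\gamma(y)=\Pr[\eta+\xi=y]$, where $\eta,\xi$ are independent and uniform in $I^d$.
- A node $(j,z,\xi)$ owned by $(j,\sigma)$ is joined to $z+b+\xi$ for each $b\in J$ with $b|_{S_j}=\sigma$. By (1), this point lies in $Y$.

Let $A_a=\{(j,a|_{S_j}):j\in[M]\}$. It activates total weight $1$. Let $\hat\gamma_a(y)$ be the weight of the active nodes with $z+a+\xi=y$. This is a probability distribution on $Y$. It depends on the sample but not on $J$.

**Lemma 3.5.** *For every fixed $a$, we have $\mathbb E\hat\gamma_a=\gamma$ and $\mathbb E\sum_y(\gamma(y)-\hat\gamma_a(y))_+\le1/32$.*

The proof is in Appendix A.

*Proof of Theorem 3.4.* Put $\rho=e^{-d/(64R^2)}$ and define
$$Y_a^+=\{y\in Y:\phi_a(y)\ge2\bar\phi_a+d/8\},\qquad Y_a^-=\{y\in Y:\phi_a(y)\le2\bar\phi_a-d/8\}.$$
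Under $\gamma$, the value $\phi_a(y)$ is a sum of $2d$ independent variables, each confined to an interval of length $R$. Hoeffding's inequality gives $\gamma(Y_a^\pm)\le\rho$.

Call $a\in\mathcal C$ *good* if
$$\sum_y(\gamma(y)-\hat\gamma_a(y))_+\le\tfrac12\qquad\text{and}\qquad\hat\gamma_a(Y_a^-)\le16\rho.$$
By Lemma 3.5 and Markov's inequality, each condition fails with probability at most $1/16$. The expected fraction of bad codewords is thus at most $1/8$. With probability at least $3/4$, at least half of the codewords are good.

Also $\mathbb E|T|=M(1+1/R)^d\le Me^{d/R}$, so $|T|\le2Me^{d/R}$ with probability at least $1/2$. Fix a sample for which both events hold, and let $\mathcal C'$ be its set of good codewords. Then
$$|T|+1\le2Me^{d/R}+1\le2^{26}e^{5d/R}.$$

Suppose $a\in J$. Send the weight of each active node along its edge to $y=z+a+\xi$, scaled by $\min\{1,\gamma(y)/\hat\gamma_a(y)\}$. This is a fractional matching of value
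$$\sum_y\min\{\gamma(y),\hat\gamma_a(y)\}\ge\tfrac12.$$

Suppose $a\in\mathcal C'\setminus J$. By (2), an edge from an active node $(j,z,\xi)$ either ends in $Y_a^+$ or has $z+a+\xi\in Y_a^-$. This gives a cover of weight at most $\gamma(Y_a^+)+\hat\gamma_a(Y_a^-)\le17\rho$. ∎

## 4 Lower bounds for sketches and sparsifiers

We now choose $R$ and $d$ for a given number of terminals and a given quality.

**Theorem 4.1.** *Let $c_0=10^{-7}$. If $2\le q\le k^{c_0}$, then each network type has a $q$-gap family on $k$ terminals of length at least $k^{c_0\log k/\log q}$.*

*Proof.* Set
$$R=\left\lfloor\frac{\ln k}{6500\ln q}\right\rfloor,\qquad d=\lceil640R^2\ln q\rceil.$$
Then $R\ge2$, $R\ge\ln k/(13000\ln q)$ and $d\le641R^2\ln q$. Consequently
$$5d/R\le3205R\ln q\le\tfrac12\ln k.$$
Since $k\ge2^{1/c_0}$, we also have $2^{26}\le\sqrt k$. Theorem 3.4 therefore uses at most $k$ terminals, including $t$, and we pad with isolated ones.

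Take $\theta=1$ and apply Lemma 3.1. The high values are at least $1/2$. The low values are at most $17q^{-10}\le1/(16q)$, because $q^9\ge512$. The length is at least
$$\tfrac12e^{d/8}\ge e^{79R^2\ln q}\ge\exp\!\left(\frac{79\ln^2k}{13000^2\ln q}\right)\ge k^{c_0\log k/\log q}.\qquad∎$$

**Lemma 4.2.** *Given a $q$-gap family of length $m$:*

1. *Every sketch of quality $q$ for its networks uses at least $m/13$ bits.*
2. *One of its networks has no sparsifier of quality $q$ with fewer than $m^{c_1}$ nodes, where $c_1>0$ is an absolute constant.*

The proof is in Appendix B.

*Proof of Theorem 1.1.* Apply Lemma 4.2 to the family of Theorem 4.1. Its length satisfies $m\ge k\ge2^{1/c_0}$, so $m/13\ge\sqrt m$. Take $c=c_0\min\{c_1,1/2\}$. ∎

Combining Lemma 4.2 with Corollary 3.3 gives a second consequence. For unweighted inputs of total size $n$, no sparsifier or sketch can achieve both quality $n^{o(1)}$ and size $k^{O(1)}n^{o(1)}$.

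**Consequence for gadgets.** A directed gadget for a hyperedge $K$ is a directed network with terminal set $K$. Submodular cardinality-based splitting functions have exact gadgets with $O(k)$ auxiliary nodes [6], and approximate ones with $O(\log k)$ [7].

The terminal cut function of a hypergraph is a symmetric submodular splitting function. It has an exact gadget, obtained by replacing each hyperedge with its own gadget. By Theorem 1.1, for some such function and $2\le q\le k^c$, every gadget that is accurate within a factor $q$ has $k^{\Omega(\log k/\log q)}$ nodes. Having an exact gadget thus does not imply having a polynomial-size gadget with subpolynomial distortion.

## 5 Directly Related Work

**Vertex sparsifiers.** Exact sparsifiers of doubly exponential size go back to Hagerup et al. [8], and exponential size is necessary for exact preservation [9, 10]. For undirected graphs with no extra nodes, the best quality is polylogarithmic in $k$ [5, 11].

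Polynomial size is achievable when the parameter is the total terminal capacity in a unit-capacity network [12, 13]. That capacity is large in our instances. Eiben, Sharma and Wahlström [14] ask whether approximation removes the gap between the two parameters. Theorem 1.1 shows that, for vertex cuts and directed cuts, subpolynomial quality does not give size polynomial in $k$.

Earlier lower bounds for approximate sparsifiers often restrict their form. Examples are trees for hypergraph and vertex cuts [15] and contractions for multicommodity flows [16]. Our bound on bits applies to every representation.

**Sketches of submodular functions.** Balcan and Harvey [17] construct matroids in which superpolynomially many sets independently have high or low rank. Definition 2.1 follows their pattern. Their construction does not supply networks. Beideman et al. [18] prove a polynomial gap between symmetric submodular functions and hypergraph cut functions. Our hard functions are themselves terminal cut functions of hypergraphs.

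**Origins of the construction.** Matching two copies of a grid along many well-separated $0/1$ directions, and analyzing each matching with a linear function, is the idea behind the Ruzsa–Szemerédi graphs of Fischer et al. [19]. Goel, Kapralov and Khanna [20] used such graphs for matching lower bounds. Alon, Moitra and Sudakov [21] built related graphs from codes and concentration of measure.

Our additional step is to take translates of the whole box as the queries. Most of each translate lies in faces with few fixed coordinates, so few terminals suffice to issue all the queries. Lemma 3.5 is a soft-covering argument in the style of Wyner [22].

## 6 Generalization to p-norms

The reduction in [1] replaces an all-or-nothing hyperedge $e$ of weight $c_e$ by two auxiliary nodes $e',e''$. It adds the arc $e'\to e''$ and, for each $v\in e$, the arcs $v\to e'$ and $e''\to v$. All these arcs have weight $c_e$.

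Write $w_{ij}$ for the arc weights. For $A\subseteq K$, define
$$Q_p(A)=\min_x\sum_{i\to j}w_{ij}(x_i-x_j)_+^p,\qquad L_p(A)=\min_x\sum_ec_e\Big(\max_{v\in e}x_v-\min_{v\in e}x_v\Big)^p.$$
Both minima are over real vectors equal to $1$ on $A$ and $0$ on $K\setminus A$.

The first quantity is the gadget energy of [1], with fixed labels in place of their source, sink and sparsity terms. The second is the hypergraph energy of [23]. For undirected graphs and $p=2$, Kron reduction represents the corresponding function exactly on $k$ nodes.

**Theorem 6.1.** *For $1\le p\le2$, part 1 of Theorem 1.1 also holds for sketches of $Q_p$ and of $L_p$.*

*Proof.* We show that the hypergraph of any matching gadget satisfies, for $A\subseteq T$,
$$\nu(A)/6\le Q_p(A)\le\nu(A),\qquad\nu(A)/2\le L_p(A)\le\nu(A).$$

For the upper bounds, let $x$ be the indicator of the set $S$ in Lemma 3.1. Put $x_{e'}=\max_{v\in e}x_v$ and $x_{e''}=\min_{v\in e}x_v$. Both energies then equal $\mathrm{cut}(S)\le\nu(A)$.

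For the lower bounds, route a maximum fractional matching as in Lemma 3.1. Each route uses two hyperedges, hence six arcs, and no weight is exceeded. Along a route, $x$ falls from $1$ to $0$, so the positive drops sum to at least $1$. By convexity, their $p$th powers sum to at least $6^{1-p}\ge1/6$. Summing over routes, weighted by their flow, gives $Q_p(A)\ge\nu(A)/6$. The same argument with two hyperedges gives $L_p(A)\ge\nu(A)/2$.

In the family of Theorem 4.1, a valid estimate of either energy is therefore at least $1/12$ when $i\in J$ and at most $1/16$ when $i\notin J$. The proof of Lemma 4.2(1) uses only that these two cases can be told apart, so it applies unchanged. ∎

## 7 Discussion

The hyperedge gadgets of [1] make hypergraph diffusions look like graph diffusions, but the direction of their arcs has a real cost. The unlabeled part of a hypergraph can carry superpolynomially many bits, each of which changes some terminal energy by a large factor. This does not conflict with strongly local solvers, which still have access to the whole hypergraph.

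Large hyperedges are essential. If all hyperedges have size at most $\zeta$, replacing each by a star on its own nodes distorts cuts by at most $\zeta-1$. Moitra's theorem then gives quality $O(\zeta\log k/\log\log k)$ on the terminals alone. Our results say nothing about edge-weighted undirected graphs.

We have not optimized the constants, and we do not prove a matching upper bound. In particular, we leave open whether every hypergraph or directed graph has a sparsifier of polylogarithmic quality and quasi-polynomial size.

## A Proof of Lemma 3.5

Fix $a$. Draw $\eta,\xi$ independently and uniformly from $I^d$. Put $y=\eta+\xi$, and let $S$ be the set for which $\eta-a\in F(S,a|_S)$. By the discussion after (1), $S$ has the same law as each $S_j$. Given $S$, the point $\eta-a$ is uniform in its face.

Writing $\gamma(\cdot\mid S)$ for the conditional law of $y$, we obtain
$$\hat\gamma_a=\frac1M\sum_{j=1}^M\gamma(\cdot\mid S_j).$$
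In particular, $\mathbb E\hat\gamma_a=\gamma$.

**A moment bound.** Put $\Lambda(S,y)=\gamma(y\mid S)/\gamma(y)$ and
$$W=\sum_y\gamma(y)\,\mathbb E_S\big[\Lambda(S,y)^{3/2}\big]=\mathbb E\big[\Lambda(S,y)^{1/2}\big].$$
The last expectation is over the joint law of $(S,y)$.

Let $s_i$ indicate whether $i\in S$. Thus $s_i=1$ exactly when $\eta_i$ is a particular endpoint of $I$, determined by $a_i$. The pairs $(s_i,y_i)$ are independent across $i$, so Bayes' rule gives
$$\Lambda=\prod_i\Lambda_i,\qquad \Lambda_i=\frac{\Pr[s_i\mid y_i]}{\Pr[s_i]}.$$

If $s_i=0$, then $\Lambda_i\le(1-1/R)^{-1}$.

Suppose $s_i=1$. Let $n=R-|y_i-(R-1)|$ be the number of ways to write $y_i$ as a sum of two elements of $I$. Exactly one of them uses the specified endpoint as $\eta_i$, so $\Lambda_i=R/n$. Conditional on $s_i=1$, the number $n$ is uniform in $\{1,\dots,R\}$, because $\xi_i$ is uniform.

Therefore
$$\mathbb E\Lambda_i^{1/2}\le(1-1/R)^{1/2}+\frac1{R^2}\sum_{n=1}^R\sqrt{R/n}\le1+\frac2R,$$
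and $W\le e^{2d/R}$.

**Truncation.** Let $\tau=2^{12}e^{4d/R}$, so that $M\ge2^{12}\tau$. Fix $y$. The variables $X_j=\Lambda(S_j,y)$ are independent, identically distributed and nonnegative, with mean $1$. Put $X_j'=\min\{X_j,\tau\}$. Then
$$1-\mathbb EX_1'=\mathbb E(X_1-\tau)_+\le\tau^{-1/2}\,\mathbb EX_1^{3/2},\qquad\operatorname{Var}X_1'\le\tau.$$
It follows that
$$\mathbb E\Big(1-\frac1M\sum_jX_j\Big)_+\le(1-\mathbb EX_1')+\mathbb E\Big|\frac1M\sum_jX_j'-\mathbb EX_1'\Big|\le\frac{\mathbb EX_1^{3/2}}{\sqrt\tau}+\sqrt{\frac\tau M}.$$
Multiplying by $\gamma(y)$ and summing over $y$ gives
$$\mathbb E\sum_y(\gamma(y)-\hat\gamma_a(y))_+\le\frac W{\sqrt\tau}+\sqrt{\frac\tau M}\le\frac1{64}+\frac1{64}.\qquad∎$$

## B Proof of Lemma 4.2

Rescale so that $\theta=1$.

**Sketches.** Choose $J\subseteq[m]$ uniformly at random. Let $J_i$ indicate whether $i\in J$, and let $\Sigma$ be the $s$-bit sketch of the corresponding network. A valid estimate at $A_i$ is at least $1/2$ if $J_i=1$ and at most $1/16$ otherwise. So $J_i$ can be recovered from $\Sigma$ with probability at least $2/3$.

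Let $h$ denote binary entropy. By independence of the $J_i$ and Fano's inequality,
$$s\ge I(J;\Sigma)\ge\sum_iI(J_i;\Sigma)\ge m\,(1-h(1/3))\ge m/13.$$

**Sparsifiers.** Suppose every network in the family has a sparsifier of quality $q$ with at most $n$ nodes. We first convert each sparsifier into a directed graph with $N\le n^{O(1)}$ nodes, losing at most a factor $2$.

For a node-weighted graph, split each nonterminal node into two nodes joined by an arc of its weight. Replace the original edges by arcs of infinite weight.

For a hypergraph we use two published results:

- Every submodular hypergraph on $n$ nodes has a reweighted sub-hypergraph with $\mathrm{poly}(n,1/\epsilon)$ hyperedges that preserves all cuts within $1\pm\epsilon$ [24].
- Every submodular cardinality-based splitting function on $e$ is represented exactly by a directed gadget with $O(|e|)$ auxiliary nodes [6].

Apply the first with $\epsilon=1/3$ and rescale, then apply the second.

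The resulting directed graph has terminal cut value at least $1/2$ at $A_i$ for $i\in J$, and at most $1/8$ otherwise. Merge parallel arcs. Replace each weight $w$ by $\min\{w,1\}$, rounded up to a multiple of $1/(4N^2)$.

Every cut of weight at least $1/2$ still has weight at least $1/2$. No cut gains more than $1/4$, so the low values are now at most $3/8$. The rounded graph therefore determines $J$.

There are at most $(4N^2+1)^{N^2}$ rounded graphs on $N$ labeled nodes. Hence
$$m\le N^2\log_2(4N^2+1)\le N^5\le n^{O(1)},$$
where we used $N,n\ge k\ge2$. This gives $n\ge m^{c_1}$ for an absolute constant $c_1>0$. ∎
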